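# Exact Worst-Case Signal Exponents for Marker Identification via the Iterated Group Bridge

Claude

*Autonomous unpublished manuscript*

## Summary

The 2-norm group bridge identifies markers shared by several studies and is computed by repeatedly reweighting a group Lasso estimate. We let the number $q$ of markers grow. For each number $k$ of reweighting steps, we determine the power of $q$ by which the weakest marker must exceed the noise level. The setting is least squares with fixed designs under the sparse Riesz condition, a prespecified initial penalty no smaller than the noise level, and one tuning parameter for all later steps. With bridge index $1/2$, the worst-case exponent is $1+1/(6k-4)$ under subgaussian errors. Under Gaussian errors, it is $3/2$ for $k=1$ and $1+1/(6k+2)$ for $k\ge2$. The lower bounds hold for all values of the tuning parameter at once, on uncensored and asymptotically orthogonal designs. The limiting exponent $1$ is reached within about $\log q$ steps, and neither retuning nor global minimization lowers it. Formulas are given for every bridge index and for the multi-step adaptive Lasso.

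**Keywords:** Integrative analysis; Marker identification; 2-norm group bridge; Reweighted Lasso; Minimum signal strength

## 1. Introduction

Cancer prognosis may depend on many genes with modest effects, and a single profiling study is often too small to find them. Ma et al. (2012) pooled several studies under accelerated failure time (AFT) models and selected genes with the 2-norm group bridge penalty. Their algorithm starts from the group Lasso (GLasso) and then solves a sequence of weighted GLasso problems. Their selection consistency theorem takes the number $q$ of markers to be fixed.

That work leaves two quantitative questions. First, it cautions that the method cannot handle a great many weak signals, but does not locate the limit. Second, its theory gives the same guarantee after one iteration as after several, whereas its simulations separate the two. In the first simulation setting, the one-step estimate has 17 false positives and the iterated estimate has 3.

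The single-study literature gives partial answers. The MCP (Zhang 2010) and multi-stage capped-$\ell_1$ estimation (Zhang 2013) select correctly under sparse eigenvalue conditions when signals are a constant multiple of the universal threshold. These methods leave large coefficients unshrunk. Huang and Zhang (2012) give multi-stage error bounds for penalties with a finite slope at zero. The bridge has neither property. The adaptive Lasso (Zou 2006) is known to need stronger signals (Zhang and Zhang 2012). The closest work that we know is van de Geer et al. (2011), who analyze one adaptive Lasso step and show that a weighted irrepresentable condition is essentially necessary. We are not aware of matching bounds for later iterates.

In this article, we obtain upper and lower bounds with the same power of $q$ for every fixed number of iterations. They concern the worst case over fixed sparse Riesz designs, with a prespecified initial penalty at or above the noise level and a common tuning parameter afterwards. There are three conclusions.

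1. Every iteration strictly lowers the exponent.
2. From the second iteration on, the exponent depends on the error distribution. Gaussian errors save exactly one iteration relative to the worst subgaussian errors, when covariates are not required to be bounded.
3. The exponents decrease to a positive limit, which is also a lower bound for the global minimizer.

Section 2 describes the algorithm and the exponents. Section 3 constructs the examples behind the lower bounds, and Section 4 discusses their scope. Formal statements and proofs are in the Appendix.

## 2. Integrative Analysis and Iterated Marker Selection

### 2.1 Data and model settings

There are $M\ge1$ studies and $d$ genes. Let $\beta$ be a $d\times M$ coefficient matrix with rows $\beta_j$ and columns $\beta^{(m)}$. After weighting and centering, the AFT loss has the form

$$R(\beta)=\frac12\sum_{m=1}^M\|Y^{(m)}-X^{(m)}\beta^{(m)}\|^2=\frac12\|Y-X\beta\|^2,\qquad Y=X\beta_0+\varepsilon. \tag{1}$$

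Here $X$ is block diagonal and is treated as fixed, and all norms are Euclidean. The set $S$ of nonzero rows of $\beta_0$ contains $q$ markers, each of norm at least $b$. The other genes are called noisy.

Let $\tau$ be the subgaussian parameter of $\varepsilon$. With $n$ uncensored subjects per study, every Kaplan–Meier weight is $1/n$. Then $X^{(m)}$ is the centered covariate matrix divided by $\sqrt n$, and errors with subgaussian parameter $\sigma$ give $\tau=\sigma/\sqrt n$.

### 2.2 Computational algorithm

Let $\gamma$ be the bridge index and put $a=1-\gamma$. For $t\ge0$, define

$$\beta^{[t]}=\operatorname*{argmin}_\beta\Big\{R(\beta)+\sum_jw_{jt}\|\beta_j\|\Big\},\qquad x_{jt}=\|\beta_j^{[t]}\|, \tag{2}$$

where $w_{j0}=\lambda_0$ and $w_{jt}=\lambda x_{j,t-1}^{-a}$ for $t\ge1$. A gene estimated as zero receives infinite weight and never returns.

This is the local linear approximation (Zou and Li 2008) of the group bridge. Ma et al. (2012) take $\lambda$ proportional to $\lambda_0$, while we allow separate choices. We treat all $0<a\le1$. The case $a=1$ is the multi-step adaptive Lasso (Bühlmann and Meier 2008).

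### 2.3 Critical signal strength

Put $\rho=1+1/a$ and define

$$\alpha(k^*)=\frac1{2a}+\frac1{2(1+k^*\rho)},\qquad k^*=\begin{cases}k,&\text{for Gaussian errors and }k\ge2,\\k-1,&\text{otherwise.}\end{cases} \tag{3}$$

Theorem 1 (Appendix) shows that, under the sparse Riesz condition and with suitable tuning, $\beta^{[k]}$ selects $S$ with high probability when

$$b\ge C\tau\sqrt{M+\log d}\;q^{\alpha(k^*)}.$$

Theorem 2 shows that no smaller exponent suffices, for any prespecified $\lambda_0\ge\tau$ and any data-dependent $\lambda$.

**Table 1.** Worst-case exponent of $q$ after $k$ iterations.

| Weights | Errors | $k=1$ | $k=2$ | $k=3$ | $k=4$ | Limit |
|---|---|---|---|---|---|---|
| Bridge, $\gamma=1/2$ | Subgaussian | 3/2 | 9/8 | 15/14 | 21/20 | 1 |
| | Gaussian | 3/2 | 15/14 | 21/20 | 27/26 | 1 |
| Adaptive Lasso | Subgaussian | 1 | 2/3 | 3/5 | 4/7 | 1/2 |
| | Gaussian | 1 | 3/5 | 4/7 | 5/9 | 1/2 |

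For illustration, take $\gamma=1/2$, Gaussian errors and effects of constant size. The number of markers whose identification can be guaranteed is $n^{1/3+o(1)}$ after one step, $n^{7/15+o(1)}$ after two, and $n^{10/21+o(1)}$ after three. Here $M$ is fixed and $d$ is polynomial in $n$. By Theorem 3, the guarantee never extends beyond $n^{1/2+o(1)}$.

The factor $q^{1/2}$ has been quoted for one adaptive Lasso step (Zhang 2013; Section 3.6 of the preprint of van de Geer et al. 2011). Table 1 shows that it does not suffice in the worst case.

## 3. Least Favorable Studies

A noisy gene correlated with all markers absorbs their shrinkage. This is the standard violation of irrepresentability (Zhao and Yu 2006; van de Geer et al. 2011), and it accounts for the first and last columns of Table 1. The other columns need a second mechanism. The weights depend on the errors, so the surviving false positives have a nonzero mean. They can pass this bias to a smaller set of noisy genes, which pass it on again.

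### 3.1 Design and errors

Rescale so that $\tau=1$. Let $d=2q$ and $\ell=\log q$, and let $n\ge6q$ be a power of two. There is no censoring. Every marker has $\beta_{0j}=(b,1,\ldots,1)$. Each study is built from an $n\times d$ matrix $H$ with centered orthonormal columns.

*Gaussian example.* Take the smallest Sylvester–Hadamard matrix of order greater than $d$. Keep $d$ nonconstant columns, repeat the rows to length $n$, and divide by $\sqrt n$. The errors are iid $N(0,\sigma^2)$. Set $\iota=1$.

*Skewed example.* Change study 1 only. Each column of $H$ equals $(2,-1,-1)/\sqrt6$ on its own three subjects and is zero elsewhere. The errors are iid copies of $\sigma\sqrt{3/2}\,(I-1/3)$, where $I$ is Bernoulli$(1/3)$. Set $\iota=0$.

In both examples, $k^*=k-1+\iota$ for $k\ge2$. Studies $2,\ldots,M$ use $X^{(m)}=H$. Study 1 uses

$$X^{(1)}_S=H_S,\qquad X^{(1)}_{S^c}=H_{S^c}(I-vv')^{1/2}+q^{-1/2}H_S\mathbf 1p', \tag{4}$$

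for vectors $v$ and $p$ indexed by the noisy genes.

The vectors $\xi_j\in\mathbb R^M$ with coordinates $H_j'\varepsilon^{(m)}$ are iid. Write $z=(z^{(1)},z^\perp)$ for $z\in\mathbb R^M$, and let

$$\mathbf e=(1,0,\ldots,0),\qquad \operatorname{soft}(z,w)=(1-w/\|z\|)_+z.$$

### 3.2 Noisy genes

Fix $k$ and $1/(2a)<\alpha<\alpha(k^*)$. Take $b=4q^\alpha$ and $1\le\lambda_0\le b/2$. Define $\theta$, $\lambda^*$ and $\Lambda$ by

$$\sqrt q\,b^{-a}=\ell^3\theta^{-a},\qquad\lambda^*=\theta^{1+a},\qquad\Lambda(\lambda)=4(4\lambda)^{1/a}. \tag{5}$$

With $\delta=\alpha-1/(2a)<1/2$, we have $\theta=q^{\delta+o(1)}$ and $\Lambda^*:=\Lambda(\lambda^*)=q^{\rho\delta+o(1)}$. Since $(1+k^*\rho)\delta<1/2$, for $k\ge2$ there is a fixed power $K$ of $q$ such that

$$K/\Lambda^*\quad\text{and}\quad\sqrt q/(K^{k^*}\theta)\quad\text{both exceed a positive power of }q. \tag{6}$$

Each noisy gene receives a loading $v_j$ and an intended initial bias $s_j$, as in Table 2. Here $s^*=\sqrt q\lambda_0/\ell^2$. When $k=1$, only the first two rows are used. The table uses $o(q)$ genes, and the remaining noisy genes have $s_j=v_j=0$.

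**Table 2.** Noisy genes in the examples.

| Set | Size $N$ | $s_j$ | $v_j$ |
|---|---|---|---|
| Sentinels | $\lceil\ell\rceil$ | $s^*$ | $0$ |
| Witness layer | $\lceil\ell\rceil$ | $s^*$ | $1/(\ell\sqrt N)$ |
| One starting layer for each $D\in\{4,8,16,\ldots\}$ with $D\le2\Lambda^*$ | $\lceil q/K^2\rceil$ | $\lambda_0+D$ | $1/(\ell\sqrt N)$ |
| One relay layer for each $t=2,\ldots,k-1$ | $\lceil q/K^{2(t+\iota)}\rceil$ | $\lambda_0$ | $1/(\ell\sqrt N)$ |

A sentinel stays selected when $\lambda$ is very small or very large. For intermediate $\lambda$, a starting layer creates bias at step 1, and relay layer $t$ renews it at step $t$. This keeps a witness selected through step $k$.

Finally, set

$$\bar F=\sum_jv_j\,\mathrm E\operatorname{soft}(\xi_j+s_j\mathbf e,\lambda_0)^{(1)},\qquad p=\frac{s-\bar Fv}{\sqrt q\lambda_0}. \tag{7}$$

There are $O(\ell)$ layers. In each layer, the expectation in (7) is at most $s_j+1\le2s_j$ in absolute value. By (6),

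$$\|v\|=O(\ell^{-1/2}),\quad\|s\|=O(\sqrt\ell\,s^*),\quad|\bar F|=O(s^*),\quad\|p\|=O(\ell^{-3/2}). \tag{8}$$

Hence every Gram matrix tends to the identity in operator norm.

In the Gaussian example, the covariates can also be made bounded. The matrix $H$ has at most $4q$ distinct rows. By Hoeffding's inequality, some choice of column signs makes all entries of $\sqrt nH_{S^c}v$ and $\sqrt{n/q}\,H_S\mathbf 1$ at most $3\sqrt\ell$ in absolute value. Since $|v_j|,|p_j|\le1/\ell$, all entries of $\sqrt nX^{(m)}$ then lie in $[-2,2]$ for large $q$.

## 4. Discussion

For $\gamma=1/2$, iteration improves the one-step signal requirement by a factor of about $q^{1/2}$. A factor $q$ remains, and it comes from the penalty itself, since the global minimizer also needs it. Removing it calls for a different procedure, such as a penalty that leaves large effects unshrunk.

The results have several limitations.

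- They identify powers of $q$. Logarithmic factors and constants are not matched, and the tuning parameter in Theorem 1 depends on $q$ and $b$.
- The lower bounds need no censoring. Theorem 1 applies to censored data only if its error condition holds given the weights and covariates. This follows if the errors are independent of both, an assumption of the kind made by Ma et al. (2012), which we do not verify.
- Theorem 2 does not cover $\lambda_0<\tau$. Some such restriction is needed, because the examples have $d<n$ and $\lambda_0=0$ gives an unbiased start. Theorem 3 has no such restriction.
- The skewed example has unbounded covariates. For bounded covariates and general subgaussian errors, we show only that the exponent lies between the Gaussian and subgaussian values.
- If $\lambda$ is retuned at each step, the exponent is at least $1/(2a)$, but we have not determined it for each finite $k$.

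## Appendix: Asymptotic Properties

We first control the GLasso estimate, then prove the upper and lower bounds for its iterates, and finally treat retuning and global minimization. The conditions are as follows.

**(A1)** $|S|=q\ge1$, and $\|\beta_{0j}\|\ge b$ for $j\in S$.

**(A2)** For each $m$ and each set $A$ of at most $(3+4\bar C)q$ genes, the eigenvalues of $X_A^{(m)\prime}X_A^{(m)}$ lie in $[c_*,c^*]$. Here $c_*>0$ and $\bar C=c^*/c_*$.

**(A3)** $\mathrm E\exp(y'\varepsilon)\le\exp(\tau^2\|y\|^2/2)$ for every vector $y$.

Condition (A2) is the sparse Riesz condition with the rank used by Ma et al. (2012), imposed on each study.

Let $\nu=\tau(\sqrt M+2\sqrt{\log d})$. Suppose that $f$ is a 1-Lipschitz map into $\mathbb R^M$, and that either $f$ is linear or $\varepsilon$ is Gaussian. Then

$$P\{\|f(\varepsilon)-\mathrm Ef(\varepsilon)\|>\nu\}\le d^{-2}. \tag{9}$$

The linear case follows from Hsu et al. (2012). In the Gaussian case, the Poincaré inequality gives $\mathrm E\|f-\mathrm Ef\|^2\le M\tau^2$, and Gaussian concentration gives (9) (Boucheron et al. 2013).

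Write $u(\beta)=-\nabla R(\beta)$. A matrix minimizes $R+\sum_jw_j\|\beta_j\|$ if and only if each row $u_j(\beta)$ is a subgradient of $w_j\|\cdot\|$ at $\beta_j$. Equivalently, $\beta_j=\operatorname{soft}(\beta_j+u_j(\beta),w_j)$. For fixed weights, the residual is the projection of $Y$ onto a closed convex set. Both the residual and the fitted values are therefore 1-Lipschitz in $Y$.

### The GLasso estimate

Here and in the proof of Theorem 1, rescale so that $\nu=1$. Put $\kappa=\sqrt{c^*}$ and $\eta=c_*^{-1/2}$. Let $\beta^o$ be the least squares estimate on $S$, so that $u_j(\beta^o)=0$ for $j\in S$. By (9), the event

$$\Omega=\Big\{\max_j\|u_j(\beta^o)\|\le\kappa,\ \ \max_j\|\beta^o_j-\beta_{0j}\|\le\eta\Big\}$$

has probability at least $1-2/d$.

**Lemma 1.** *Assume (A2). Let $\hat\beta$ minimize $R+\sum_jw_j\|\beta_j\|$, where $w_j\in[0,\infty]$. Let $\bar\beta$ have finite penalty, and suppose that the two supports together contain at most $(3+4\bar C)q$ genes. Let $\Delta_j$ be the distance from $u_j(\bar\beta)$ to the subdifferential of $w_j\|\cdot\|$ at $\bar\beta_j$. Then*

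$$\|\hat\beta-\bar\beta\|\le\|\Delta\|/c_*,\qquad\|X(\hat\beta-\bar\beta)\|^2\le\|\Delta\|^2/c_*.$$

*Proof.* Subdifferentials are monotone, so

$$c_*\|\hat\beta-\bar\beta\|^2\le\|X(\hat\beta-\bar\beta)\|^2=\langle u(\bar\beta)-u(\hat\beta),\hat\beta-\bar\beta\rangle\le\|\Delta\|\,\|\hat\beta-\bar\beta\|.\qquad\square$$

**Lemma 2.** *Assume (A1), (A2) and $\lambda_0\ge4\kappa$. On $\Omega$, the GLasso estimate is unique, selects at most $2\bar Cq$ noisy genes, and satisfies $\|\beta^{[0]}-\beta^o\|\le\lambda_0\sqrt q/c_*$.*

This is a version of results in Zhang and Huang (2008) and Wei and Huang (2010). We prove the form that we need.

*Proof.* Among sets $A\supseteq S$ with $|A|\le(1+2\bar C)q$, choose one for which the GLasso restricted to $A$ has the smallest objective. Call its solution $\hat\beta$. Apply Lemma 1 with $\bar\beta=\beta^o$. We have $\Delta_j\le\lambda_0$ on $S$ and $\Delta_j=0$ elsewhere. This gives the distance bound for $\hat\beta$, and $\|X(\hat\beta-\beta^o)\|^2\le\lambda_0^2q/c_*$.

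Let $A'=\{j\notin S:\|u_j(\hat\beta)\|\ge\lambda_0\}$. Each of its members has $\|u_j(\hat\beta)-u_j(\beta^o)\|\ge3\lambda_0/4$. By (A2), any $i\le(3+4\bar C)q$ members satisfy $9i/16\le\bar Cq$. Hence $|A'|\le2\bar Cq$.

The set $S\cup A'$ is thus admissible, and it contains the support of $\hat\beta$. By the choice of $A$, $\hat\beta$ is optimal on this set. Outside it, $\|u_j(\hat\beta)\|<\lambda_0$, so $\hat\beta$ is an unrestricted minimizer. All minimizers have the same fitted values and therefore vanish outside $S\cup A'$. Uniqueness follows from (A2). $\square$

Later iterates are supported within the support of $\beta^{[0]}$, so they are also unique on $\Omega$.

### The iterative estimate: sufficient signal strength

**Theorem 1.** *Assume (A1)–(A3), and let $\lambda_0$ be nonrandom with $4\sqrt{c^*}\nu\le\lambda_0\le C_0\nu$. There are constants $c_1,C_1>0$, depending only on $a,c_*,c^*$ and $C_0$, with the following property. For any $k\ge1$, with $k^*$ as in (3), if*

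$$b\ge C_1\nu q^{\alpha(k^*)}\quad\text{and}\quad\lambda=c_1\big(bq^{-1/(2a)}\big)^{1+a},$$

*then $\beta^{[k]}$ has support $S$ with probability at least $1-5/d$.*

The constants do not depend on $k$. For $k\ge\log q$, a constant multiple of $\nu q^{1/(2a)}$ therefore suffices. Step 1 below follows the contraction argument of Zhang (2013). Step 2 produces the Gaussian gain. It combines a symmetry argument with Lipschitz concentration of penalized estimates, a tool used by Bellec and Tsybakov (2017).

*Proof.* Let $C\ge1$ denote constants depending only on $a,c_*,c^*$ and $C_0$. We choose $c_1$ small first and $C_1$ large afterwards. Put $B=bq^{-1/(2a)}$, and define $L$ by $\lambda=\kappa L^a$. Then

$$B\ge C_1,\qquad b\ge B\sqrt q,\qquad L=(c_1/\kappa)^{1/a}B^\rho,$$

so $L$ and $c_1B$ may be assumed as large as needed. Work on $\Omega$.

Say that an iterate has *radius* $r$ if it lies within distance $r$ of some $\bar\beta$ with $\max_j\|\bar\beta_j-\beta_{0j}\|\le\eta$. By Lemma 2, $\beta^{[0]}$ has radius $C\sqrt q$.

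*Step 1: contraction.* Suppose that $\beta^{[t-1]}$ has radius $r\le b/4$. Then $x_{j,t-1}\ge b/2$ on $S$, and

$$\Big(\sum_{j\in S}w_{jt}^2\Big)^{1/2}\le2\sqrt q\,\lambda b^{-a}=2c_1B. \tag{10}$$

A noisy gene has $w_{jt}<\kappa$ only if $x_{j,t-1}>L$. There are at most $4r^2/L^2$ such genes. Apply Lemma 1 with $\bar\beta=\beta^o$. We have $\Delta_j\le w_{jt}$ on $S$ and $\Delta_j\le(\kappa-w_{jt})_+$ elsewhere. Thus

$$\beta^{[t]}\text{ has radius }C(r/L+c_1B). \tag{11}$$

*Step 2: the first iteration under Gaussian errors.* By Lemma 2 and (A2), the map $\varepsilon\mapsto\beta^{[0]}$ is $\eta$-Lipschitz on $\Omega$. Kirszbraun's theorem extends it to an $\eta$-Lipschitz map $\phi$ on the whole space. Put $\mu_j=\|\mathrm E\phi_j(\varepsilon)\|$. By (9), outside a further event of probability at most $1/d$,

$$|x_{j0}-\mu_j|\le\eta\quad\text{for all }j.$$

We may assume $d>5$, so the remaining event is nonempty. The set $T=\{j\notin S:\mu_j\ge L/2\}$ is nonrandom. Its members have $x_{j0}\ge L/4$, so Lemma 2 gives $|T|\le Cq/L^2\le q$. All other noisy genes have $x_{j0}\le L$, and hence $w_{j1}\ge\kappa$.

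Let $\bar\beta$ be the weighted GLasso estimate with weights $0$ on $S$, $\lambda\mu_j^{-a}$ on $T$, and $\infty$ elsewhere. These weights are nonrandom and vanish on $S$. Therefore $\bar\beta-\beta_0$ and $Y-X\bar\beta$ are odd functions of $\varepsilon$ and have mean zero. They are Lipschitz with constants $\eta$ and $1$. By (9), outside a further event of probability at most $2/d$,

$$\max_j\|\bar\beta_j-\beta_{0j}\|\le\eta,\qquad\max_j\|u_j(\bar\beta)\|\le\kappa.$$

Now compare $\beta^{[1]}$ with $\bar\beta$ by Lemma 1. On $S$ we use (10), and outside $S\cup T$ we have $\Delta_j=0$. On $T$,

$$\Delta_j\le\lambda|x_{j0}^{-a}-\mu_j^{-a}|\le a\lambda\eta(L/4)^{-1-a}\le C/L.$$

Since $|T|\le Cq/L^2$,

$$\beta^{[1]}\text{ has radius }C(\sqrt q/L^2+c_1B). \tag{12}$$

*Step 3: selection.* Iterate (11), starting from (12) if the errors are Gaussian and $k\ge2$. With $C/L\le1/2$, all radii stay below $b/4$, and $\beta^{[k-1]}$ has radius

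$$C\sqrt q\,(C/L)^{k^*}+2Cc_1B.$$

The signal condition says that $\sqrt q\le(B/C_1)^{1+k^*\rho}$. Hence

$$\sqrt q\,(C/L)^{k^*}\le\frac B{C_1}\big\{C(\kappa/c_1)^{1/a}C_1^{-\rho}\big\}^{k^*}\le c_1B$$

for $C_1$ large, uniformly in $k$. Every noisy gene then has $x_{j,k-1}\le Cc_1B$, and so $w_{jk}\ge(Cc_1)^{-a}c_1B$.

Let $\check\beta$ solve the $k$th problem restricted to $S$. By (10) and Lemma 1, $\|\check\beta-\beta^o\|\le2c_1B/c_*$. For small $c_1$, no row of $\check\beta$ in $S$ vanishes. For $j\notin S$,

$$\|u_j(\check\beta)\|\le\kappa+2\bar Cc_1B\le(1+2\bar C)c_1B<w_{jk}.$$

Thus $\check\beta$ satisfies all optimality conditions, and $\beta^{[k]}=\check\beta$. $\square$

### The iterative estimate: necessary signal strength

**Theorem 2.** *Fix $M\ge1$, $0<a\le1$ and $k\ge1$. Consider either Gaussian or general subgaussian errors, with the corresponding $k^*$ in (3), and fix $\alpha<\alpha(k^*)$. Let $q\to\infty$ and $d=2q$, let $n\ge6q$ be a power of two, and put $\tau=\sigma/\sqrt n$.*

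*For every nonrandom sequence $\lambda_0\ge\tau$, there are $M$ uncensored studies of size $n$, with errors of the given type, such that:*

*(i) (A1) holds with $b=\tau q^\alpha$, (A2) holds with $c_*,c^*\to1$, and (A3) holds;*

*(ii) $P\{\beta^{[k]}\text{ has support }S\text{ for some }\lambda>0\}\to0$.*

*In the Gaussian case, the covariates are bounded by 2.*

Since (ii) covers all $\lambda$ at once, it includes cross validation and oracle tuning. The conclusion extends to choosing $\lambda_0$ among a fixed number of prespecified values that are at least $\tau$. To see this, place one example for each value in orthogonal blocks, across which (2) separates.

*Proof.* Take $\tau=1$. Condition (A1) is only a lower bound on the signals, so we may increase $\alpha$ and assume $\alpha>1/(2a)$. If $\lambda_0\ge2q^\alpha$, take $v=p=0$ and $b=q^\alpha$ in Section 3.1. With probability tending to one, the GLasso then discards every marker.

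Otherwise, use Section 3.2, where $b=4q^\alpha\ge2\lambda_0$. Below, constants may depend on $M,a,k$ and $\alpha$, and all bounds are uniform in $\lambda$.

*Step 1: optimality equations.* Write $(I-vv')^{1/2}=I-c_vvv'$, where $0<c_v\le1$, and put $\zeta=-c_v\sum_jv_j\xi_j^{(1)}$. For any $\beta$, let $u=u(\beta)$ and $U=q^{-1/2}\sum_{j\in S}u_j^{(1)}$. Differentiating (1) under (4) gives

$$\begin{aligned}\beta_j+u_j&=\beta_{0j}+\xi_j-q^{-1/2}\big(p'\beta^{(1)}_{S^c}\big)\mathbf e,&&j\in S,\\\beta_j+u_j&=\xi_j+\big\{p_jU+v_j\big(v'\beta^{(1)}_{S^c}+\zeta\big)\big\}\mathbf e,&&j\notin S.\end{aligned} \tag{13}$$

We work on the following event, whose probability tends to one:

- $|\xi_j^{(1)}|\le\ell/2$ and $\|\xi_j^\perp\|\le\ell/2$ for all $j$;
- $|\zeta|\le1$;
- some sentinel and some witness have $\xi_j^{(1)}\ge1$.

Every iterate satisfies $R(\beta)\le R(0)$, which implies $\|\beta\|+\|u\|=O(\sqrt q\,b)$. Since $\|p\|\to0$, (13) gives $\beta_j+u_j=b\{\mathbf e+o(1)\}$ uniformly on $S$. For a selected marker, $u_j$ is a nonnegative multiple of $\beta_j$. Hence $\|\beta_j\|\le2b$ and $u_j^{(1)}\ge\|u_j\|/2$.

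Let $U_t$ be the value of $U$ at step $t$. As long as all markers are selected,

$$U_0\ge\sqrt q\lambda_0/2,\qquad U_t\ge\sqrt q\,\lambda b^{-a}/4=\ell^3\lambda\theta^{-a}/4\quad(t\ge1). \tag{14}$$

Suppose, for a contradiction, that $\beta^{[k]}$ has support $S$. Discarded genes never return, so (14) holds through step $k$.

*Step 2: small and large $\lambda$.* Sentinels have $v_j=0$ and $p_j=\ell^{-2}$. For a sentinel with $\xi_j^{(1)}\ge1$, (13) and (14) yield

$$x_{j0}\ge1+\lambda_0\Big(\frac{\sqrt q}{2\ell^2}-1\Big),\qquad x_{jt}\ge1+\frac\ell4\lambda\theta^{-a}-\lambda x_{j,t-1}^{-a}. \tag{15}$$

If $\lambda\le1/4$, induction gives $x_{jt}\ge1/2$ for all $t\le k$. If $\lambda\ge\lambda^*=\theta^{1+a}$, it gives $x_{jt}\ge\theta$. Both contradict $x_{jk}=0$.

From now on, let $1/4\le\lambda\le\lambda^*$. Markers have $x_{j0}\ge b/4$. Whenever a marker has $x_{j,t-1}\ge b/4$, its weight satisfies $w_{jt}\le4\lambda^*b^{-a}=4\ell^3\theta/\sqrt q=o(1)$, and so $x_{jt}\ge b/4$. Thus

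$$0\le U_t\le4\ell^3\theta\qquad(1\le t\le k). \tag{16}$$

*Step 3: a scalar equation.* Define

$$G_t=\frac{U_t}{\sqrt q\lambda_0},\qquad F_t=\sum_jv_j\big(\beta_j^{[t]}\big)^{(1)}+\zeta-\bar FG_t,\qquad h_{jt}=s_jG_t+v_jF_t.$$

By (7) and (13), each noisy gene satisfies $\beta_j^{[t]}=\operatorname{soft}(\xi_j+h_{jt}\mathbf e,w_{jt})$. The shift $h_{jt}$ is constant within a layer, and Step 1 gives $|h_{jt}|\le qb$. Moreover, $F_t$ is a fixed point of

$$\Phi_t(F)=\sum_jv_j\operatorname{soft}\{\xi_j+(s_jG_t+v_jF)\mathbf e,w_{jt}\}^{(1)}+\zeta-\bar FG_t.$$

Soft thresholding is monotone and nonexpansive. Hence $\Phi_t$ is nondecreasing, with Lipschitz constant at most $\|v\|^2\le1/2$. It follows that $|F_t|\le2|\Phi_t(0)|$, and that $F_t\ge\Phi_t(0)$ whenever $\Phi_t(0)\ge0$.

At step 0, the last $M-1$ coordinates of $\beta_j+u_j$ are $O(\ell)$ for each marker. Therefore $G_0=1-O(\ell^2/b^2)$. By (8),

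$$\|s\|\,|1-G_0|=O(\sqrt{\ell q}/b)=o(1).$$

Replacing $G_0$ by 1 thus changes $\Phi_0(0)$ by $o(1)$. By (7), the resulting variable has mean zero and variance $O(\|v\|^2)$. So $F_0=o_P(1)$, and we may add to our event the bound

$$|h_{j0}-s_j|\le1/8\quad\text{for all noisy genes }j. \tag{17}$$

*Step 4: the contribution of one layer.* Given $\lambda$ and numbers $h_0,\ldots,h_{t-1}$, define

$$\chi_0(z)=(\|z+h_0\mathbf e\|-\lambda_0)_+,\qquad\chi_i(z)=\big(\|z+h_i\mathbf e\|-\lambda\chi_{i-1}(z)^{-a}\big)_+.$$

Put $w(z)=\lambda\chi_{t-1}(z)^{-a}$ and

$$g_t(z)=\operatorname{soft}\{z,w(z)\}^{(1)}\,I\{|z^{(1)}|\le\ell/2,\ \|z^\perp\|\le\ell/2\}.$$

When the $h_i$ are the actual shifts of a layer, $w(\xi_j)=w_{jt}$ for each gene in it. Expectations below are over $z$ distributed as $\xi_j$, with the parameters held fixed.

**Lemma 3.** *Let $1\le t\le k-1$, $1/4\le\lambda\le\lambda^*$ and $0\le h_i\le qb$. For a constant $c>0$, the following hold.*

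*(i) $\mathrm Eg_t\ge0$.*

*(ii) If $\Lambda(\lambda)\le D<2\Lambda(\lambda)$ and $|h_0-\lambda_0-D|\le1/8$, then $\mathrm Eg_1\ge cD^{-\iota}$.*

*(iii) If $t\ge2$, $|h_0-\lambda_0|\le1/8$ and $h_1,\ldots,h_{t-1}\ge\Lambda(\lambda)$, then $\mathrm Eg_t\ge c$.*

*(iv) With probability tending to one, simultaneously for all these parameter values and all layers,*

$$\Big|\sum_{j\in\text{layer}}g_t(\xi_j)-N\,\mathrm Eg_t\Big|\le\ell^2\sqrt N.$$

*Proof.* The law of $\xi_j$ is a mixture of laws on pairs

$$z^+=(y,z^\perp),\qquad z^-=(-y',z^\perp),\qquad y\ge y'\ge0,$$

each giving the first coordinate mean zero. In the Gaussian example, take $y=y'$. In the skewed example, $\xi_j^{(1)}$ takes the values $1,\frac12,0,-\frac12,-1$ with probabilities $(4,4,9,8,2)/27$. There we use $(y,y')=(1,1),(\frac12,\frac12),(1,\frac12),(0,0)$ with mixing weights $(4,8,6,9)/27$.

Call a pair *regular* if $y,y'\in[1/2,1]$ and $\|z^\perp\|\le1/8$, and if in addition $(y,y')=(1,\frac12)$ in the skewed example. Regular pairs have a fixed positive mixing probability.

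The indicator in $g_t$ is the same at both points of a pair. When it equals one and $y>0$, the mean of $g_t$ on the pair is

$$\frac{yy'}{y+y'}(\pi^+-\pi^-),\qquad\pi^\pm=\Big(1-\frac{w(z^\pm)}{\|z^\pm\|}\Big)_+. \tag{18}$$

In all other cases the mean is zero.

(i) For every $h\ge0$, $\|z^++h\mathbf e\|\ge\|z^-+h\mathbf e\|$. Induction gives $\chi_i(z^+)\ge\chi_i(z^-)$. Thus $w(z^+)\le w(z^-)$, and (18) is nonnegative. For (ii) and (iii), it therefore suffices to bound (18) on regular pairs.

(ii) Both $\chi_0(z^\pm)$ lie in $[D/2,2D]$, and they differ by at least $7/8$. By the definition of $\Lambda$,

$$1/64\le w(z^+)\le w(z^-)\le1/4,\qquad w(z^-)-w(z^+)\ge c/D.$$

Consequently,

$$\pi^+-\pi^-=\frac{w(z^-)}{\|z^-\|}-\frac{w(z^+)}{\|z^+\|}.$$

In the Gaussian example the two norms are equal, and the difference is at least a constant times $1/D$. In the skewed example, $\|z^-\|\le5/8$ and $\|z^+\|\ge1$, so the difference is at least $3w(z^+)/5$.

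(iii) Since $\lambda_0\ge1\ge y'$, we have $\|z^-+h_0\mathbf e\|\le\lambda_0-y'+1/4<\lambda_0$. So every $\chi_i(z^-)$ is zero, and $\pi^-=0$. On the other hand, $\chi_0(z^+)\ge1/4$. Because $4\lambda\le\Lambda(\lambda)/4$, induction gives

$$\chi_i(z^+)\ge h_i-4\lambda\ge\Lambda(\lambda)/2\qquad(1\le i<t).$$

Hence $w(z^+)\le1/4$ and $\pi^+\ge1/2$.

(iv) Consider $(r,x,\lambda)\mapsto(r-\lambda x^{-a})_+$ on $0\le r\le Q$, $x\ge0$, $\lambda\ge1/4$. This function is continuous. Where it is positive, $x^{-a}\le4Q$, and its partial derivatives are bounded by $1$, $Q(4Q)^{1/a}$ and $4Q$.

Take $Q=qb+\ell$. Since $k$ is fixed, $g_t(z)$ is Lipschitz in $(\lambda,h_0,\ldots,h_{t-1})$ with constant $q^{O(1)}$, uniformly in $z$. A net of $q^{O(1)}$ parameter values therefore approximates all these functions within $1/q$. As $|g_t|\le\ell$, Hoeffding's inequality bounds the probability of a deviation of $\ell^2\sqrt N/2$ at one net point by $2e^{-\ell^2/8}$. A union bound completes the proof. $\square$

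*Step 5: the bias persists.* Add the event in Lemma 3(iv). We claim that

$$F_t\ge f_t:=\frac{\sqrt q}{\ell^2K^{t+\iota}}\qquad(1\le t\le k-1). \tag{19}$$

Suppose that this holds at steps $1,\ldots,t-1$. By (16) and (17), every layer then has nonnegative shifts before step $t$. By (8) and (16), $|\bar FG_t|=O(\ell\theta)$. Dropping the nonnegative shifts $s_jG_t$ from $\Phi_t(0)$ and applying Lemma 3(iv) gives

$$\Phi_t(0)\ge\sum_{\text{layers}}\frac{\sqrt N}{\ell}\,\mathrm Eg_t-O(\ell^2+\ell\theta).$$

Each layer uses its own past shifts in $g_t$, and every summand is nonnegative by Lemma 3(i).

For $t=1$, apply Lemma 3(ii) to the starting layer with $\Lambda(\lambda)\le D<2\Lambda(\lambda)$, noting that $D\le K$. For $t\ge2$, the shift of relay layer $t$ at each step $1\le i<t$ is at least

$$\frac{f_i}{\ell\sqrt N}\ge\frac K{2\ell^3}\ge\Lambda^*,$$

so Lemma 3(iii) applies. In both cases, one summand is at least $c\sqrt q/(\ell K^{t+\iota})$. Since $t+\iota\le k^*$, (6) shows that this dominates the remainder. Hence $F_t\ge\Phi_t(0)\ge f_t$ for large $q$, which proves (19).

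*Step 6: a witness survives.* Take a witness $j$ with $\xi_j^{(1)}\ge1$. By (17), $x_{j0}\ge s^*-\lambda_0\ge\theta$. For $1\le t\le k-1$, induction using (19) and (6) gives

$$x_{jt}\ge v_jf_t-\lambda^*\theta^{-a}=v_jf_t-\theta\ge\theta.$$

Thus $w_{jk}\le\lambda\theta^{-a}$.

By assumption, all noisy genes vanish at step $k$, so $F_k=\zeta-\bar FG_k$. By (8), $v_j\bar F=o(s^*)$. Since $s^*G_k=U_k/\ell^2$, (14) gives

$$h_{jk}=(s^*-v_j\bar F)G_k+v_j\zeta\ge\frac\ell8\lambda\theta^{-a}-1.$$

Therefore $\|\xi_j+h_{jk}\mathbf e\|\ge\ell\lambda\theta^{-a}/8>w_{jk}$. The witness is selected at step $k$, a contradiction. $\square$

### Retuning and global minimization

**Theorem 3.** *Fix $M\ge1$, $0<a\le1$ and $\alpha<1/(2a)$. Let $q,d,n$ and $\tau$ be as in Theorem 2. There are uncensored studies with Gaussian errors and covariates bounded by 2 that satisfy part (i) of that theorem, and for which the following hold with probability tending to one.*

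*(i) No iterate has support $S$, for any $\lambda_0\ge0$ and any sequence $\lambda_1,\lambda_2,\ldots>0$ used in place of the common $\lambda$.*

*(ii) If $\gamma=1-a>0$, then for no $\lambda>0$ does a global minimizer of $R(\beta)+\lambda\sum_j\|\beta_j\|^\gamma$ have support $S$.*

Together with Theorem 1, this identifies $1/(2a)$ as the best worst-case exponent available from the algorithm with any tuning and any number of iterations.

*Proof.* Take $\tau=1$ and assume without loss of generality that $\alpha>0$. Use the Gaussian example of Section 3.1 with $b=q^\alpha$ and $v=0$. Set $p_j=\ell^{-2}$ for $\lceil\ell\rceil$ sentinels and $p_j=0$ elsewhere. Step 1 of the preceding proof applies, with no witnesses needed. The number $\theta$ in (5) is now at most 1 for large $q$. Fix a sentinel $j$ with $\xi_j^{(1)}\ge1$.

(i) As long as all markers are selected, (15) holds with $\lambda_t$ in place of $\lambda$. Induction gives $x_{jt}\ge1$. Every iterate therefore either misses a marker or selects this sentinel.

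(ii) Suppose that a global minimizer $\beta$ has support $S$. It satisfies $R(\beta)\le R(0)$, and stationarity gives $u_i=\gamma\lambda\|\beta_i\|^{-1-a}\beta_i$ for $i\in S$. The argument for (14) yields $U\ge\gamma\lambda\ell^3/4$. By (13),

$$u_j^{(1)}\ge1+\gamma\lambda\ell/4\ge1+\lambda$$

for large $q$. Changing $\beta_j$ from $0$ to $\mathbf e$ changes the objective by at most

$$-(1+\lambda)+\tfrac12(1+\ell^{-4})+\lambda<0.$$

This contradicts global optimality. $\square$
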